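# A stretched-exponential gap, in both directions, between the new and the classical modulus-based Gauss–Seidel methods on P-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Li proposed a modulus-based splitting iteration for the linear complementarity problem and reported that its Gauss–Seidel version is more efficient than Bai's. We show that on P-matrices the advantage can be very large and can go either way. For every large $n$ we construct a nonsymmetric P-matrix of order $n$, with unit diagonal and bounded entries, on which the Wu–Li Gauss–Seidel method with the standard parameter $\Omega=I$ has convergence factor at most $1-1/(4n)$. On the same matrix, for every fixed positive diagonal $\Omega$, Bai's Gauss–Seidel method has convergence factor at least $1-\exp(-cn^{1/5})$ in the worst case over right-hand sides and initial vectors. Reflecting the matrix in its antidiagonal exchanges the roles of the two methods.

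**Keywords:** Linear complementarity problem; modulus-based method; Gauss–Seidel splitting; P-matrix; lower bound

**AMS classification:** 90C33, 65F10

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1.1}$$

Write $A=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. Let $\Omega=\operatorname{diag}(\omega_i)$ be a positive diagonal matrix.

Bai [2] introduced the modulus-based matrix splitting methods for (1.1). With his scaling constant set to $2$, their Gauss–Seidel member (MGS) is

$$(\Omega+D-L)x^{(k+1)}=Ux^{(k)}+(\Omega-A)|x^{(k)}|-2q,\qquad z^{(k)}=\tfrac12(|x^{(k)}|+x^{(k)}). \tag{1.2}$$

Wu and Li [3] derived a second family, which works directly with $z$. Its Gauss–Seidel member (NMGS) is

$$(\Omega+D-L)z^{(k+1)}=Uz^{(k)}+|(A-\Omega)z^{(k)}+q|-q. \tag{1.3}$$

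They present this family as different from Bai's, and they recommend NMGS with $\Omega=D$ on the strength of experiments.

The theory in [3] does not distinguish the two methods. For this splitting, each of its convergence results rests on one of the quantities

$$\rho\big(|(\Omega+D-L)^{-1}|\,(|U|+|A-\Omega|)\big),\qquad \|(\Omega+D-L)^{-1}\|_2\,(\|U\|_2+\|A-\Omega\|_2),$$

and both also bound the convergence factor of MGS. The iteration counts of NMGS and MGS in the tables of [3] differ by at most one. For $H_+$-matrices, Bai's family was analysed further in [4], and the choice of Gauss–Seidel with $\Omega=D$ is supported by [5]. A later P-matrix criterion [6] has the same entrywise form as above; see [7] for a recent survey. We know of no earlier result that separates the two methods for all choices of $\Omega$.

This paper examines how far the comparison in [3] can be taken. We construct P-matrices on which NMGS with $\Omega=D$ needs asymptotically $O(n)$ sweeps per digit, while MGS needs at least $\exp(cn^{1/5})$ in the worst case over $q$, however $\Omega$ is tuned to $A$. We then obtain P-matrices with the opposite behaviour. So the reported superiority of NMGS cannot become a theorem for P-matrices, even if a polynomial loss and the best $\Omega$ are allowed.

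Three known ideas lie behind the construction:

- NMGS will contract in a maximum norm after a change of variables, as happens for the LCPs arising from stochastic games [8].
- The identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$ holds for real numbers but fails for complex ones. The same gap appears in the CHSH inequality [9].
- Widely spread diagonal scalings can stabilize unstable matrices [10]. We therefore force any stabilizing $\Omega$ to be so widely spread that the iteration is slow.

Section 2 gives notation and two lemmas. Section 3 constructs the matrices, and Section 4 proves the bounds. Section 5 gives an example of order three, and Section 6 concludes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\operatorname{cond}(\Omega)=\max_i\omega_i/\min_i\omega_i$. The matrix $A$ is a P-matrix if and only if (1.1) has a unique solution $z^*$ for every $q$ [1, Theorem 3.3.7]. The fixed points of (1.3) are exactly the solutions of (1.1) [3, Theorem 3.1]. The corresponding fixed point of (1.2) is $x^*=z^*-\Omega^{-1}(Az^*+q)$.

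Put $W=\Omega+D-L$. For real $a,b$ we have $|a|-|b|=s(a-b)$ with $s\in[-1,1]$. Hence a step of NMGS or MGS multiplies the difference of two iterates by, respectively,

$$T_S=W^{-1}\big(U+S(\Omega-A)\big),\qquad R_S=W^{-1}\big(U+(\Omega-A)S\big), \tag{2.1}$$

where $S=\operatorname{diag}(s_i)$ and $|s_i|\le1$. If all $s_i=\pm1$, we call $S$ a *sign matrix* and put $\Theta=(I+S)/2$. An index $i$ is then *free* if $s_i=1$ and *active* if $s_i=-1$.

For a P-matrix $A$, define the worst-case convergence factors of NMGS and MGS by

$$\varrho_N(A,\Omega)=\limsup_{k\to\infty}\Big(\sup\frac{\|z^{(k)}-z^*\|}{\|z^{(0)}-z^*\|}\Big)^{1/k},\qquad \varrho_M(A,\Omega)=\limsup_{k\to\infty}\Big(\sup\frac{\|z^{(k)}-z^*\|}{\|x^{(0)}-x^*\|}\Big)^{1/k}.$$

The suprema are over all $q$ and all initial vectors other than the fixed point. For NMGS we require $z^{(0)}\ge0$, as in [3].

**Lemma 2.1** *Let $A$ be a P-matrix and $S$ a sign matrix. There is a $q$, independent of $\Omega$, for which NMGS and MGS are affine near their fixed points, with linear parts $T_S$ and $R_S$. Moreover,*

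$$\varrho_N\ge\rho(T_S),\qquad \varrho_M\ge\limsup_{k\to\infty}\|\Theta R_S^k\|^{1/k}.$$

**Proof.** Take $z^*=\Theta\mathbf 1$ and $q=(I-\Theta)\mathbf 1-Az^*$. The vectors $x^*$ and $(\Omega-A)z^*-q=\Omega x^*$ have the strict sign pattern $S$. This gives the first assertion, and also $z-z^*=\Theta(x-x^*)$ for $x$ near $x^*$.

Given $k$, start from the fixed point plus a sufficiently small positive multiple of a coordinate vector. The first $k$ steps stay in the affine region. So the suprema are at least the largest entry, in modulus, of $T_S^k$ and of $\Theta R_S^k$, respectively. □

We call the fixed point *unstable* if this linear part has spectral radius greater than one.

Let $J$ be the permutation matrix that reverses the indices, and put $X^\#=JX^TJ$. This operation reverses products. It preserves spectra, lower and upper triangularity, and the P-property.

**Lemma 2.2** *With $T_S$, $R_S$ and $W$ formed from $(A,\Omega)$,*

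$$R_{S^\#}(A^\#,\Omega^\#)=(WT_SW^{-1})^\#,\qquad T_{S^\#}(A^\#,\Omega^\#)=(WR_SW^{-1})^\#.$$

**Proof.** The triangular splitting of $A^\#$ is $D^\#-L^\#-U^\#$. Apply $\#$ to $(U+S(\Omega-A))W^{-1}$ and to $(U+(\Omega-A)S)W^{-1}$. □

## 3 Construction of the matrices

Let $n$ be large, and let $r$ be the largest odd integer with $3r^5+3r^4+4r^2+3\le n$. Thus $r\sim(n/3)^{1/5}$. Put

$$\kappa=\frac9{10},\qquad \varepsilon=\frac1{16n}.$$

We define $A_n=I-L-U$ by specifying the linear forms

$$p_i(z)=(Lz)_i,\qquad u_i(z)=(Uz)_i,$$

and we write $y_i=p_i-2z_i$. Indices are called *nodes* and are numbered in the order in which they are listed. Unless stated otherwise, $u_i=0$.

Each component below takes linear forms as input, creates new nodes, and returns linear forms. In a *chain* of components, each output is the next input.

**(a) Stage.** The input is a pair $(f,g)$. Create three nodes, numbered locally $1,2,3$, with

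$$p_1=f,\qquad p_2=\tfrac\kappa2(f+g),\qquad p_3=g-p_2.$$

The output is $(y_1,\,y_2+y_3)=(f-2z_1,\ g-2z_2-2z_3)$.

**(b) Block.** The input is a form $a$. Apply a chain of $r+1$ stages to $(a,a)$. If the result is $(f,g)$, the output is $(1-\kappa)f+\kappa g$.

**(c) Loop.** The input is a form $a$, and a chain called the *body* is given. Create, in this order:

1. a *head* $h$, with $p_h=a$ and $u_h=\varepsilon z_{\rm rel}$;
2. the body, with input $y_h$ and output $b$;
3. a *relay*, with $p_{\rm rel}=0$ and $u_{\rm rel}=\varepsilon z_{\rm tail}$;
4. a *tail*, with $p_{\rm tail}=b$.

The output is $b$.

**(d) Module.** The input is a form $a$. Create a *selector* node, and then a loop with input $a$ whose body is a chain of $r^2$ blocks. If $b$ is the output of this loop, set

$$p_{\rm sel}=a,\qquad u_{\rm sel}=\tfrac12(b-a).$$

The output of the module is $y_{\rm sel}$.

The matrix $A_n$ consists of one *outer loop*, with input $0$, whose body is a chain of $r^2$ modules. This uses $3r^5+3r^4+4r^2+3$ nodes. Any remaining nodes have $p_i=u_i=0$.

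We also need a second ordering of the nodes. The *flow order* is obtained by moving each relay just after its tail and each selector to the end of its module.

**Lemma 3.1** *The forms above define a strictly lower triangular $L$ and a strictly upper triangular $U$, with entries in $[-2,2]$. In each module,*

$$u_{\rm sel}=-\sum_jc_jz_j, \tag{3.1}$$

*where $j$ runs over its head and its stage nodes. Here $c_h=1$, and the three nodes of a stage have $c_j=1-\kappa,\ \kappa,\ \kappa$.*

*In the flow order, every variable occurring in $p_i$ or $u_i$ precedes $i$, except for the relay variable in the form $u_h$ of a head.*

**Proof.** By (a) and (b), a block subtracts $2\sum c_jz_j$, summed over its nodes, from its input. The head subtracts $2z_h$. This proves (3.1) and shows that $u_{\rm sel}$ involves only later variables.

Every input and output form has coefficients in $[-2,0]$, which gives the bound on the entries. The remaining assertions follow from the definitions, since a selector variable does not occur in any $p_i$ or $u_i$ of its own module. □

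## 4 Convergence analysis

We begin with the upper bound.

**Theorem 4.1** *The matrix $A_n$ is a P-matrix. For every $q$ and every $z^{(0)}\in\mathbb R^n$, NMGS with $\Omega=D=I$ satisfies*

$$\|z^{(k)}-z^*\|\le8n\Big(1-\frac1{4n}\Big)^k\|z^{(0)}-z^*\|.$$

**Proof.** Let $e$ be real and $e'=T_Se$, where $|s_i|\le1$. Evaluate forms at $e$, or at $e'$ when they carry a prime. Since $W=2I-L$, we have $y=-We$, and (2.1) becomes $y_i'=-s_ip_i-(1+s_i)u_i$. This is affine in $s_i$, so

$$|y_i'|\le\max\{|p_i|,\ |p_i+2u_i|\}. \tag{4.1}$$

Divide the nodes into *layers*. Each stage is one layer, of size $\max\{|y_1|,\,|y_2|+|y_3|\}$. Every other node $i$ is a layer of size $|y_i|$. Number the layers in flow order, denote their sizes by $\mu_1,\mu_2,\dots$, and put $\mu=\max_l\mu_l$.

The values $(f,g)$ entering a stage are bounded in modulus by the size of the preceding layer. Because they are real,

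$$|p_2|+|p_3|=\max\{|g|,\ |\kappa f-(1-\kappa)g|\}\le\max\{|f|,|g|\}.$$

At every other node, $p_i$ is zero or is bounded by the size of an earlier layer. The same is true of $p_{\rm sel}+2u_{\rm sel}=b$. In particular $|e_i|=|p_i-y_i|/2\le\mu$ for all $i$, so $|u_i|\le\varepsilon\mu$ at heads and relays. Therefore (4.1) gives

$$\mu_l'\le\max_{j<l}\mu_j+2\varepsilon\mu,$$

where an empty maximum is zero.

Define the norm $V(e)=\max_l2^{-l/n}\mu_l$. There are at most $n$ layers, so $\mu\le2V(e)$. Hence

$$V(e')\le(2^{-1/n}+4\varepsilon)V(e)\le\Big(1-\frac1{4n}\Big)V(e). \tag{4.2}$$

Thus NMGS is a contraction for every $q$. The LCP always has a unique solution, and $A_n$ is a P-matrix. Finally,

$$\max\{\|e\|,\|We\|\}\le2V(e)\le4\|We\|\le8n\|e\|, \tag{4.3}$$

which gives the stated bound. □

We turn to MGS on $A_n$. Fix $\Omega$ and a sign matrix $S$. By (2.1),

$$WR_S=(\Omega-I)S+LS+U(I+S). \tag{4.4}$$

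For $|\lambda|\ge1$ put

$$\delta_i=\lambda(\omega_i+1)-s_i(\omega_i-1)\ne0,\qquad \ell_i=\frac{\lambda+s_i}{\delta_i},\qquad m_i=\frac{1+s_i}{\delta_i},\qquad \alpha_i=1-2\ell_i.$$

With $v_i=\delta_ix_i$, the equation $R_Sx=\lambda x$ is equivalent to

$$v_i=p_i+u_i\quad\text{for all }i. \tag{4.5}$$

**Here and in Lemmas 4.1–4.3, the forms $u_i$ are evaluated at $(m_jv_j)_j$, and all other forms at $(\ell_jv_j)_j$.** Consequently,

$$y_i=\alpha_ip_i-2\ell_iu_i. \tag{4.6}$$

In terms of $\sigma=(\lambda-1)/(\lambda+1)$, the coefficients are as follows.

| Node | $\ell_i$ | $m_i$ | $(\ell_i,m_i,\alpha_i)$ at $\lambda=-1$ |
|---|---|---|---|
| free | $1/(1+\omega_i\sigma)$ | $(1-\sigma)/(1+\omega_i\sigma)$ | $(0,\ -1/\omega_i,\ 1)$ |
| active | $\sigma/(\omega_i+\sigma)$ | $0$ | $(1,\ 0,\ -1)$ |

The next lemma turns amplification along a loop into an eigenvalue.

**Lemma 4.1** *Suppose the relay and tail of one loop are free and all other relays are active. Under (4.5), the body of this loop multiplies the value of its input by a factor $Y(\lambda)$, which is a real polynomial in the $\ell_j$ and $m_j$. If $|\lambda|\ge1$ and*

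$$G(\lambda):=-2\varepsilon^2\,\ell_h\,m_{\rm rel}\,m_{\rm tail}\,Y(\lambda)=1, \tag{4.7}$$

*then $\lambda$ is an eigenvalue of $R_S$ and $\varrho_M(A_n,\Omega)\ge|\lambda|$.*

**Proof.** The other relays have $m_j=0$. By Lemma 3.1, every equation (4.5) except the one at $h$ therefore determines $v_i$ from its predecessors in flow order. This defines $Y$.

Put $v_i=0$ before $h$, put $v_h=1$, and compute the remaining components in flow order. Then

$$p_h=0,\qquad y_h=-2\ell_h,\qquad v_{\rm tail}=-2\ell_hY,\qquad v_{\rm rel}=\varepsilon m_{\rm tail}v_{\rm tail}.$$

The equation at $h$ is $1=\varepsilon m_{\rm rel}v_{\rm rel}$, which is (4.7). The resulting eigenvector is nonzero at the free tail, so Lemma 2.1 gives the bound on $\varrho_M$. □

Let $\eta\in(0,1/576)$ be a sufficiently small absolute constant, fixed in the next proof, and put

$$\tau=r/\sqrt\eta.$$

The blocks rule out parameters that are all large.

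**Lemma 4.2** *Let $n$ be sufficiently large and $\operatorname{cond}(\Omega)\le e^{\eta r}$. Suppose that in some module every stage node has $\omega_i\ge\tau$. Then the hypotheses of Lemma 4.1 hold for some $S$ and some $\lambda$ with $|\lambda|>1$.*

**Proof.** *Step 1: a fixed function.* Let

$$\phi(\zeta)=2\kappa\Big(1-\frac{\kappa}{1+\zeta}\Big)^2+1-2\kappa.$$

Then $\phi(1)=-0.2555$ and $\phi(\mathrm i)=-0.62+0.891\,\mathrm i$, so $|\phi(1)|<1<|\phi(\mathrm i)|$. Hence there is a $\zeta_0$ with $|\zeta_0|=1$, $\operatorname{Re}\zeta_0>0$ and $|\phi(\zeta_0)|=1$.

Choose a small closed disc $\mathcal D$ about $\zeta_0$, inside $\{\operatorname{Re}\zeta>0,\ |\zeta|\le2\}$, on which $\phi=\phi(\zeta_0)e^{\psi}$ with $\psi$ holomorphic and vanishing exactly at $\zeta_0$. Put $\delta=\min_{\partial\mathcal D}|\psi|>0$. None of these objects depends on $n$, $\Omega$ or $\eta$.

*Step 2: choice of $S$.* The parameters of the stage nodes in the given module are covered by $r$ intervals $[t,e^\eta t]$. Each $t$ can be taken at least as large as the smallest of these parameters.

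A block has $r+1$ stages, so the second nodes of two of its stages have parameters in the same interval. There are $r^2$ blocks, so one interval $[t,e^\eta t]$ serves $r$ of them. Call these $r$ blocks *selected*.

Make the two chosen nodes of each selected block free, together with the head, relay and tail of the module. Make all other nodes active. For $\zeta\in\mathcal D$ take $\sigma=\zeta/t$. Then $\operatorname{Re}\sigma>0$ and $|\sigma|\le2/\tau\le1/2$, so $\lambda=(1+\sigma)/(1-\sigma)$ satisfies $|\lambda|>1$.

*Step 3: the factors of the blocks.* By (4.6), a stage acts on $(f,g)\in\mathbb C^2$ by

$$\Phi(\alpha_1,\alpha_2,\alpha_3):(f,g)\mapsto(\alpha_1f,\ \alpha_2p_2+\alpha_3p_3).$$

This matrix is linear in the $\alpha_i$, has norm at most $2\max_i|\alpha_i|$, and satisfies $\Phi(1,1,1)=I$.

Define the *ideal* value of $\alpha_i$ to be $1$ at an active stage node and $1-2/(1+\zeta)$ at a free one. Both have modulus at most one. With ideal values, a stage containing a free node fixes $f$ and multiplies $f+g$ by $1-\kappa/(1+\zeta)$. So the ideal factor of a selected block is $\phi(\zeta)$, and that of any other block is $1$.

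At an active stage node, the true value differs from the ideal one by at most $2|\sigma|/\omega_i\le4/\tau^2$. At a free stage node, with $\nu=\omega_i/t\in[1,e^\eta]$, the difference is

$$\frac{2(\nu-1)|\zeta|}{|1+\nu\zeta|\,|1+\zeta|}\le2\Big(1-\frac1\nu\Big)\le2\eta.$$

Let $\Sigma$ be the sum, over the stages of a block, of the distances between the true and ideal stage matrices. Then $\Sigma\le8(r+1)/\tau^2\le16\eta/r$ for an unselected block, and $\Sigma\le16\eta/r+8\eta$ for a selected one.

The ideal matrices of a block are identities, apart from at most two of norm at most $2$. Expanding the product shows that the true and ideal factors differ by at most $4(e^\Sigma-1)$. The ideal factors are bounded away from zero on $\mathcal D$. So for small $\eta$, the quotient of the true and ideal factors has a holomorphic logarithm of modulus at most $C\Sigma$, with $C$ absolute. Multiplying over the $r^2$ blocks gives

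$$Y=\phi(\zeta)^re^{E_1(\zeta)},\qquad |E_1|\le24C\eta r\quad\text{on }\mathcal D.$$

*Step 4: closing the loop.* The remaining factor in (4.7) is

$$\frac{-2\varepsilon^2(1-\sigma)^2}{(1+\omega_h\sigma)(1+\omega_{\rm rel}\sigma)(1+\omega_{\rm tail}\sigma)}.$$

Each factor of the denominator has real part at least $1$ and modulus at most $1+2e^{\eta r}$. So this expression has a holomorphic logarithm of modulus at most $3\eta r+O(\log r)$. The number $\phi(\zeta_0)^r$ has a logarithm of modulus at most $\pi$. Hence

$$G=\exp\big(r\psi(\zeta)+E(\zeta)\big),\qquad |E|\le(24C+3)\eta r+O(\log r),$$

with $E$ holomorphic on $\mathcal D$.

Fix $\eta$ so that also $(24C+3)\eta<\delta/2$. For large $r$ we have $|E|<r|\psi|$ on $\partial\mathcal D$. By Rouché's theorem $r\psi+E$ has a zero in $\mathcal D$, and there $G=1$. □

The selectors rule out the complementary case.

**Lemma 4.3** *Let $n$ be sufficiently large and $\operatorname{cond}(\Omega)\le e^{\eta r}$. Suppose that every module has a stage node with $\omega_i<\tau$. Then the hypotheses of Lemma 4.1 hold for some $S$ and some real $\lambda<-1$.*

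**Proof.** In each module make one such node $i$ free. If it lies in the $d$-th stage of the module, counted across blocks, make the head of the module free exactly when $d$ is odd. Make the relay and tail of the outer loop free. Make all other nodes active.

Take $\lambda=-1$, and consider a module with input value $a$. Its relay is active, so $v_h=a$ and $y_h=(-1)^{d-1}a$. Each of the first $d-1$ stages acts as $-I$. Hence the pair entering stage $d$ is $(a,a)$, and $v_i$ is $a$, $\kappa a$ or $(1-\kappa)a$. Correspondingly, $c_iv_i$ is $0.1a$, $0.81a$ or $0.09a$. By (3.1),

$$u_{\rm sel}=\sum_{j\text{ free}}\frac{c_jv_j}{\omega_j}=\beta a,\qquad \beta\ge\frac{0.09}{\tau}.$$

The selector is active, so (4.6) gives $y_{\rm sel}=-(1+2\beta)a$.

The number $r^2$ of modules is odd, and every parameter is at most $\tau e^{\eta r}$. For the outer loop we obtain

$$G(-1)\ge\frac{2\varepsilon^2}{\tau^2e^{2\eta r}}\Big(1+\frac1{6\tau}\Big)^{r^2}\ge\frac{2\varepsilon^2}{\tau^2}\exp\Big(\Big(\frac{\sqrt\eta}{12}-2\eta\Big)r\Big).$$

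Since $\eta<1/576$, this exceeds $1$ for large $r$.

The function $G$ is real and continuous on $(-\infty,-1]$. It tends to $0$ as $\lambda\to-\infty$, because the $\ell_j$ stay bounded and the $m_j$ tend to $0$. So $G(\lambda)=1$ for some $\lambda<-1$. □

It remains to treat widely spread parameters.

**Lemma 4.4** *If $i$ is the only free node, then for all $k\ge0$,*

$$(R_S^k)_{ii}=\Big(\frac{\omega_i-1}{\omega_i+1}\Big)^k.$$

**Proof.** If $i$ is not a relay, then $W$ and the matrix (4.4) are both lower triangular in flow order. If $i$ is a relay, then $p_i=0$ and its tail is active, so row $i$ of both matrices vanishes off the diagonal. In either case their $i$-th diagonal entries are $\omega_i+1$ and $\omega_i-1$, and the formula follows. □

These lemmas give the lower bound.

**Theorem 4.2** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and every positive diagonal $\Omega$,*

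$$\varrho_M(A_n,\Omega)\ge1-\exp(-cn^{1/5}).$$

*If $\operatorname{cond}(\Omega)\le\exp(cn^{1/5})$, then $\varrho_M(A_n,\Omega)>1$, and for some $q$ the fixed point of MGS is unstable.*

**Proof.** If $\operatorname{cond}(\Omega)\le e^{\eta r}$, then Lemma 4.2 or Lemma 4.3 applies. Lemmas 4.1 and 2.1 give $\varrho_M>1$ and the instability.

Otherwise some $\omega_i$ lies outside $[e^{-\eta r/2},e^{\eta r/2}]$. Lemmas 4.4 and 2.1 give

$$\varrho_M\ge\frac{|\omega_i-1|}{\omega_i+1}\ge1-2e^{-\eta r/2}.$$

Since $r\sim(n/3)^{1/5}$, we may take $c=\eta/4$. □

The separation also holds in the opposite direction.

**Theorem 4.3** *For all sufficiently large $n$, MGS with $\Omega=I$ on the P-matrix $A_n^\#$ satisfies*

$$\|z^{(k)}-z^*\|\le4n\Big(1-\frac1{4n}\Big)^k\|x^{(0)}-x^*\|$$

*for all $q$ and $x^{(0)}$. For every positive diagonal $\Omega$,*

$$\varrho_N(A_n^\#,\Omega)\ge1-\exp(-cn^{1/5}).$$

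*If $\operatorname{cond}(\Omega)\le\exp(cn^{1/5})$, then for some $q$ the solution is an unstable fixed point of NMGS.*

**Proof.** For $A_n$ and $\Omega=I$, (4.2) and (4.3) give

$$\|WT_{S_1}\cdots T_{S_k}W^{-1}\|\le4\Big(1-\frac1{4n}\Big)^k$$

for arbitrary diagonal $S_j$ with entries in $[-1,1]$. The first assertion follows from Lemma 2.2, from $\|X^\#\|\le n\|X\|$, and from $\|z^{(k)}-z^*\|\le\|x^{(k)}-x^*\|$.

For $(A_n,\Omega^\#)$, the proof of Theorem 4.2 produces a sign matrix with $\rho(R_S)\ge1-\exp(-cn^{1/5})$. Under the stated bound on $\operatorname{cond}(\Omega)$, it gives $\rho(R_S)>1$. By Lemma 2.2, $T_{S^\#}(A_n^\#,\Omega)$ has the same spectrum. Now apply Lemma 2.1. □

In these theorems $q$ is chosen after $\Omega$. For scalar parameters, one problem suffices.

**Corollary 4.1** *There is a single LCP, with a P-matrix of unit diagonal, with the following properties.*

1. *NMGS with $\Omega=I$ converges from every initial vector.*
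2. *For every $\omega>0$, the fixed point of MGS with $\Omega=\omega I$ is unstable.*
3. *For all but finitely many $\omega>0$, MGS with $\Omega=\omega I$ fails to converge to the solution from almost every initial vector.*

*There is also an LCP with the same properties and the two methods interchanged.*

**Proof.** Fix a large $n$. For $\Omega=\omega I$, Lemma 4.2 applies when $\omega\ge\tau$ and Lemma 4.3 when $\omega<\tau$. In each case $S$ can be chosen independently of $\omega$. Let $q_1,q_2$ be the corresponding vectors from Lemma 2.1. The LCP with matrix $A_n\oplus A_n$ and vector $(q_1,q_2)$ has properties 1 and 2.

For each sign matrix, $\det(U+(\omega I-A)S)$ is a nonzero polynomial in $\omega$. So for all but finitely many $\omega$, every affine piece of the iteration map is nonsingular, and preimages of null sets are null.

An orbit converging to $x^*$ eventually stays in the affine neighbourhood of $x^*$. From then on its error lies in the stable subspace of the linear part, which is a proper subspace. The initial vectors of such orbits therefore form a null set.

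It remains to see that $z^{(k)}\to z^*$ forces $x^{(k)}\to x^*$. Substituting $|x|=2z-x$ in (1.2) gives

$$x^{(k+1)}-x^*=R_{-I}(x^{(k)}-x^*)+2W^{-1}(\Omega-A)(z^{(k)}-z^*),$$

and $\rho(R_{-I})=|1-\omega|/(1+\omega)<1$. This proves property 3.

For the interchanged statement, use $A_n^\#\oplus A_n^\#$, Lemma 2.2 and the same null-set argument. □

## 5 An example of order three

For the standard choice $\Omega=D$, a separation can be checked by hand.

**Example 5.1** Let

$$A=\begin{pmatrix}1&-\frac12&1\\-1&1&0\\0&-1&1\end{pmatrix},\qquad\Omega=I.$$

For the difference $e$ of two NMGS iterates, put

$$\mu_1=|e_1|,\qquad\mu_2=|e_1-2e_2|,\qquad\mu_3=|e_2-2e_3|.$$

Inequality (4.1) holds for any matrix with unit diagonal. Here it gives

$$\mu_1'\le\tfrac12\mu_3,\qquad\mu_2'\le\mu_1,\qquad\mu_3'\le\tfrac12(\mu_1+\mu_2).$$

So three steps at least halve $\max_i\mu_i$, and NMGS converges for every $q$ and every initial vector.

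Now take $q=(0,1,-1)^T$, for which $z^*=(0,0,1)^T$. Substitution in (1.2) shows that MGS has the cycle

$$(0,0,2)^T\ \mapsto\ (-2,-2,0)^T\ \mapsto\ (0,0,2)^T.$$

Its approximations $z^{(k)}$ alternate between $(0,0,2)^T$ and $0$.

## 6 Conclusion

On P-matrices, neither modulus-based Gauss–Seidel method is within a polynomial factor of the other. Either one, with $\Omega=D$, can need $O(n)$ sweeps per digit on a matrix where the other needs $\exp(cn^{1/5})$ in the worst case for every fixed positive diagonal $\Omega$. This confirms that the method of [3] is distinct from Bai's, and it rules out a general superiority theorem for either Gauss–Seidel method on this class.

The matrices are nonsymmetric and are not $H_+$-matrices. The lower bounds concern the Gauss–Seidel splitting in the given ordering, with $\Omega$ independent of the step and, except in Corollary 4.1, of $q$. We have not determined whether the exponent $1/5$ is optimal, or whether the gap persists when the two AOR parameters may also be tuned.
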